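\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{{\cal X}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diam}{\operatorname{diam}}

\title{Near-optimal tracking via a one-bit channel without feedback:
the exponential cost of one lost bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar signal of unrestricted amplitude that changes by at most $D\delta$
per sampling interval can be tracked, with one noiseless bit per sample,
within the worst case error $2D\delta$. We ask how soon the error
$(2+\e)D\delta$ can be restored after a transmission fault if there is no
feedback. For small $\e$, every causal system needs at least
$c\,\e\,2^{1/\e}$ samples to recover from a single erased bit, and every delta
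modulator needs at least $c\,2^{1/\e}$, where $c>0$ is an absolute constant.
We construct a delta modulator that recovers in $O(2^{1/\e})$ samples, even
from undetected errors that recur at intervals of this order. For $b$
consecutive faults, with $b$ known, the optimal recovery time of delta
modulators has the exact order $b\,2^{1/\e}$. An extension of the
construction also handles jumps of the signal.
\end{abstract}

\section{Introduction}
This paper concerns real time tracking of a scalar signal through a channel
that carries one bit per sample and occasionally loses or inverts a bit.
The signal changes by at most $D\delta$ over a sampling interval of length
$\delta$. It has no probabilistic model and no amplitude bound. There is no
feedback, so the encoder never learns that a fault has occurred. Since the
bits describe increments, one fault can shift all later estimates.

Dokuchaev \cite{D} modified the adaptive delta modulator of Jayant \cite{Ja}
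and showed that, over a noiseless channel, it recovers from jumps of the
signal and then tracks with an error of at most $(a\bar M+2D)\delta$. Here
$a>1$ and $\bar M\ge 2D$ are parameters, so this bound exceeds $4D\delta$.
Remark 2 of \cite{D} asks for an algorithm that withstands transmission
errors of which the decoder is unaware. We give such an algorithm for sparse
errors, and we determine how far the accuracy can be improved at the same
time. The limit for a noiseless channel is $2D\delta$. It turns out that every
error level $(2+\e)D\delta$ is compatible with recovery from an isolated
fault, but the least possible recovery time is
$$2^{1/\e+O(\log(1/\e))}\quad\mbox{samples},\qquad \e\to0 .$$
For delta modulators, with arbitrary adaptation rules and arbitrary
decoders, we find this time up to a constant factor. With feedback,
$O(1/\e)$ samples would suffice.

The usual remedy for a mismatch between the encoder and the decoder is a
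forgetting factor; see \cite{DDA} for an analysis with constant inputs. With a
fixed forgetting factor and bounded steps, only signals of bounded amplitude
can be followed. In \cite{MS,N,SFN}, the possibility of bounded estimation
error for unstable linear systems was characterized through the zero-error
capacity; \cite{SFN} includes the sliding window error model used below.
In \cite{ORS}, on-line codes were constructed for tracking a point that moves
in a state space of polynomial growth, with rates optimal within constant
factors. These results do not determine the cost of approaching the optimal
error, and we know of no earlier result that does. Near the optimal error, the
encoder cannot afford regular check symbols (see Remark \ref{Rcheck}).

Several of our tools are known. The volume inequality for uncertainty sets is
standard in control under data rate constraints \cite{NFZE}. Chains of
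indistinguishable histories, and averaging as a protection against faults,
are familiar from approximate agreement \cite{DLPSW}. Excluding one message
instead of identifying one is the idea behind zero-error list decoding
\cite{E88}. Lemma \ref{Lgame} is an application of Spencer's tenure game
\cite{S}, and the potential in our lower bound is a discounted version of
Spencer's weight function. A separate mode for large disturbances is common in
quantized control; see, e.g., \cite{KPRS}.

\section{Problem statement and the results}
Let $D>0$ and $\delta>0$ be known, and let $t_k=k\delta$ and $x_k=x(t_k)$.
As in \cite{D}, we use the regularity condition
\begin{equation}
\sup_{t\in[t_k,t_{k+1}]}|x(t)-x_k|\le D\delta. \label{D}
\end{equation}
Let $\X$ be the class of signals with $x(0)=0$ that satisfy (\ref{D}) for all
$k\ge0$.

A {\em system} consists of a deterministic encoder and a deterministic
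decoder. At time $t_k$, $k\ge1$, the encoder sends a symbol $h_k\in\{-1,1\}$
that is a function of $x_0,\dots,x_k$. The decoder receives $h'_k$. The symbol
is {\em misread} if $h'_k=-h_k$, and {\em erased} if $h'_k$ is a special
erasure mark. The estimate $y(t)$, $t\in[t_k,t_{k+1})$, is a function of $t$
and $h'_1,\dots,h'_k$. Memory and computation are unrestricted. Set
$$e_k=\sup_{t\in[t_k,t_{k+1})}|x(t)-y(t)|.$$

We call a system a {\em delta modulator} if $h_k=1$ for $x_k>\theta_k$ and
$h_k=-1$ for $x_k<\theta_k$, where the threshold
$\theta_k\in[-\infty,\infty]$ and the symbol used for $x_k=\theta_k$ are
arbitrary functions of $h_1,\dots,h_{k-1}$. Its decoder is arbitrary. This
class contains the algorithms of \cite{D,Ja,DDA}.

For a noiseless channel, the least achievable value of
$\sup_{x\in\X}\sup_k e_k$ is $2D\delta$. It is attained by the staircase delta
modulator with constant step $D\delta$, and the converse is the standard
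volume argument recalled after (\ref{vol}). We therefore aim at
\begin{equation}
e_k\le(2+\e)D\delta. \label{goal}
\end{equation}
Let $b\ge1$ and $T\ge0$ be integers. We say that a system {\em recovers from
$b$ erasures in time $T$} if the following holds for all $x\in\X$.
\begin{itemize}
\item If the transmission is noiseless, then (\ref{goal}) holds for all $k$.
\item If $h_{s+1},\dots,h_{s+b}$ are erased for some $s\ge0$, and all other
symbols are received correctly, then (\ref{goal}) holds for all $k\ge s+b+T$.
\end{itemize}
Let $T(\e,b)$ be the least such $T$ over all systems, and let $T_\Delta(\e,b)$
be the least such $T$ over all delta modulators. An erased symbol can always
be read as $1$, so lower bounds for erasures apply to misread symbols too.

We now describe an algorithm for misread symbols. It uses a guessing game.
A word $w$ over $\{-1,1\}$ is revealed symbol by symbol. After a prefix $v$,
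each {\em label} $i\in\{0,\dots,K-1\}$ makes a guess $\sigma(i,v)\in\{-1,1\}$
for the next symbol. The {\em level} of a label starts from $0$, increases by
one after a correct guess, and returns to $0$ after a wrong one.

\begin{lemma}\label{Lgame}
For every $m\ge3$, there exist $K\le 2^{m+3}/m$ and a rule $\sigma$ such that,
for every $w\in\{-1,1\}^{2m}$, some label $g(w)$ reaches level $m$ while $w$
is revealed.
\end{lemma}

Choose the units so that $D\delta=1$, and put $\sign 0=1$. Let $\e\in(0,1]$, and
let $G$ be a positive even integer. Set
$$m=\lfloor1/\e\rfloor+2,\quad M=1+\e/2,\quad W=KG,\quad N=W/2,\quad L=10mN,$$
where $K$, $\sigma$, and $g$ are fixed as in Lemma \ref{Lgame}. The algorithm
is the following.
\begin{enumerate}
\item The encoder keeps a state $z_k$, with $z_0=0$ and
\begin{equation}
z_k=z_{k-1}+Mh_k+u_k. \label{z}
\end{equation}
\item In a {\em plain step}, $h_k=\sign(x_k-z_{k-1})$, and $u_k$ is a
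prescribed number.
\item A {\em probe step} has a guess $\sigma\in\{-1,1\}$ and a current level
$j$. The encoder sends
\begin{equation}
h_k=\begin{cases}\sign\big(x_k-z_{k-1}-\sigma\e(j+1)\big),& j<m-1,\\
-\sigma,& j=m-1,\end{cases} \label{probe}
\end{equation}
and sets
\begin{equation}
(u_k,\ \mbox{new level})=\begin{cases}(\sigma\e/2,\ j+1),& h_k=\sigma,\\
(\sigma\e(j+1/2),\ 0),& h_k=-\sigma.\end{cases} \label{u}
\end{equation}
\item Time is divided into {\em epochs} of $L$ steps. At the start of an
epoch, the encoder stores its current state $p$ and takes the label
$i=\lfloor p/G\rfloor\bmod K$. The epoch consists of $N$ {\em blocks} of $10m$
steps.
\item A block begins with $2m$ probe steps. They start from level $0$ and use
the guesses $\sigma(i,v)$, where $v$ is the word sent so far in the block. Let
$w$ be the word sent in these steps, and let $U$ be the sum of their $u_k$.
The {\em cuts} $(g(w)+1/2)G+W\mathbb{Z}$ divide the real line into half-open
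cells of length $W$. Let $c(p,w)$ be the midpoint of the cell containing $p$.
The block ends with $8m$ plain steps with
\begin{equation}
u_k=\frac1{8m}\left(\frac{c(p,w)-p}{N}-U\right). \label{corr}
\end{equation}
\item The decoder computes a state $z'_k$, with $z'_0=0$, by the same rules
(\ref{z}), (\ref{u}), (\ref{corr}). It uses the received symbols and its own
stored state, label, and level; its level may exceed $m-1$. The estimate is
$y(t)=z'_k$ for $t\in[t_k,t_{k+1})$.
\end{enumerate}
By (\ref{probe}), the level of the encoder never reaches $m$. Thus the word
$w$ names one label, $g(w)$, that the encoder does {\em not} have. The cuts are
placed in the middle of the intervals with this label, so they cannot
separate $p$ from a nearby state stored by the decoder. Both sides then drift
towards the same midpoint.

\begin{theorem}\label{Tlow}
Let $0<\e\le0.01$ and $b\ge1$. Then
\begin{itemize}
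\item[(i)] $T(\e,b)\ge \e\, b\,2^{1/\e}/5000$;
\item[(ii)] $T_\Delta(\e,b)\ge b\,2^{1/\e}/5000$.
\end{itemize}
These bounds remain valid if $\X$ is restricted to continuous piecewise linear
signals with slopes in $[-D,D]$.
\end{theorem}

\begin{theorem}\label{Tup}
Let $0<\e\le1$, $b\ge1$, and $G=12b$. The algorithm above is a delta modulator,
and $L\le1920\,b\,2^{1/\e}$. Assume that $x\in\X$ and that at most $b$ of any
$L$ consecutive symbols are misread. Then
\begin{itemize}
\item[(i)] $e_k\le(10b+21)D\delta$ for all $k$;
\item[(ii)] $e_k\le(2+\e)D\delta$ if no symbol with an index in $(k-2L,k]$ is
misread.
\end{itemize}
\end{theorem}

The algorithm of \cite{D} also recovers from jumps and from an unknown
initial value. This property can be retained, with an encoder that is no
longer a delta modulator in the above sense.

\begin{theorem}\label{Tjump}
There is an absolute constant $C$ such that, for all $0<\e\le1$ and $b\ge1$,
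there exist a system and an integer $L'\le Cb\,2^{1/\e}$ with the following
property. Assume that at most $b$ of any $L'$ consecutive symbols are misread.
Assume that, for some $s\ge0$ and $J\ge0$ unknown to the system, (\ref{D})
holds for all $k\ge s$, and
$$|x_0|\le JD\delta,\qquad |x_k-x_l|\le(|k-l|+J)D\delta\quad\mbox{for all }k,l.$$
Then, for $k\ge s+Cb\,(2^{1/\e}+\log_2(2+J))$, we have $e_k\le(18b+21)D\delta$,
and (\ref{goal}) holds if no symbol with an index in $(k-2L',k]$ is misread.
If $x\in\X$, these conclusions hold for all $k$.
\end{theorem}

All proofs are in the Appendix.

Theorem \ref{Tup} implies that $T_\Delta(\e,b)\le2L$. Hence, for $\e\le0.01$
and all $b$,
$$\frac{b\,2^{1/\e}}{5000}\le T_\Delta(\e,b)\le3840\,b\,2^{1/\e}.$$
Equivalently, the best error that a delta modulator can maintain, and restore
within $T$ samples after $b$ consecutive faults, is
$$\left(2+\frac1{\log_2(T/b)+O(1)}\right)D\delta,\qquad T/b\to\infty.$$
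For arbitrary systems, the same formula holds with $O(\log\log(T/b))$ in
place of $O(1)$. The lower bound needs just one burst of erasures in the
entire history, while the upper bound allows undetected errors that recur
forever.

\begin{remark}\label{Rfb}
The exponential cost is caused by the absence of feedback. If the encoder
learns each received symbol, both sides can run the staircase modulator with
step $(1+\e)D\delta$ on the received symbols. For $\e\le1$, a misread symbol
adds at most $3D\delta$ to the error at the sampling time. A correct symbol
reduces the excess of this error over $(1+\e)D\delta$ by $\e D\delta$, or
removes it. So $\lceil3b/\e\rceil$ samples suffice.
\end{remark}

\begin{remark}\label{Rcheck}
The proof of Theorem \ref{Tlow} shows why error correction in the usual sense
fails here. For any encoder that is accurate enough, we find a chain of about
$\e2^{1/\e}/125$ histories that can all be continued by the same symbols for
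as long as we wish. No later check can rule out any of them.
\end{remark}

\section{Illustrative examples}
Let $\e=0.01$ and $b=1$, so that the required error is $2.01D\delta$. With
feedback, 300 samples are enough for recovery. Without feedback, every system
needs more than $10^{24}$ samples in the worst case.

To see the algorithm at work, let $D\delta=1$, $\e=1$, and $b=1$. Then $m=3$.
At levels $0$, $1$, $2$, the encoder's state is within $2$, $1$, $0$ of the
sample, respectively. After two correct guesses the sample is known exactly,
and the encoder can afford to make the third guess wrong.

The construction in Lemma \ref{Lgame} gives $K=4$. Let the first two guesses
of the labels $0,1,2,3$ be $(1,1)$, $(1,-1)$, $(-1,1)$, $(-1,-1)$; a label
that is right twice guesses $1$ next. We have $G=12$, $W=48$, and $N=24$.
Suppose that the encoder starts an epoch from $p=13$ and the decoder from
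$p'=10$, so that their labels differ. If a block begins with $(-1,-1,1)$, we
can take $g(w)=3$. The cuts are $42+48\mathbb{Z}$, and both sides obtain the
midpoint $18$. Their total corrections in the block are $5/24$ and $8/24$, and
the mismatch decreases by $3/24$. Other blocks may give other midpoints, but
each correctly received block gives the same decrease. After 24 such blocks
the mismatch is zero.

\section{Discussion and future developments}
\begin{enumerate}
\item For arbitrary systems, our bounds differ by a factor of order $1/\e$.
We do not know whether a general encoder can beat all delta modulators by more
than a constant factor. We have not optimized the constants or the range
$\e\le0.01$.
\item Theorem \ref{Tlow} is a worst case statement, and its proof uses signals
that travel far. It would be useful to find the trade-off under a given
amplitude bound, and for random signals with a mean square criterion.
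\item The term $\log_2(2+J)$ in Theorem \ref{Tjump} carries the factor $b$
because we use a repetition code. We do not claim that this factor is optimal.
\item The corresponding questions for vector signals and for unstable linear
systems are left open.
\end{enumerate}

\section*{Appendix: Proofs}
Throughout, $D\delta=1$.

\subsection*{Proof of Theorem \ref{Tlow}}
Fix a system that recovers from $b$ erasures in time $T$. We use only signals
that interpolate linearly a sequence with $x_0=0$ and $|x_k-x_{k-1}|\le1$.

{\em Step 1: uncertainty sets.} For a word $v\in\{-1,1\}^k$, let $S(v)$ be the
set of values $x_k$ of all such signals with $(h_1,\dots,h_k)=v$. Let
$r(v)=\sup S(v)$, and let $|S|$ denote the Lebesgue outer measure of $S$. We
write $v+$ and $v-$ for the extensions of $v$ by $1$ and by $-1$.

Let $v,v'\in\{-1,1\}^k$ be equal, or differ only within the positions
$s+1,\dots,s+b$, where $s+b+T\le k$. Then
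\begin{equation}
\diam\big(S(v)\cup S(v')\big)\le2+2\e. \label{diam}
\end{equation}
Indeed, take two signals whose words belong to $\{v,v'\}$, and erase these
positions if $v\ne v'$. The decoder gives the same estimate for both signals
on $[t_k,t_{k+1})$, and it is within $2+\e$ of each. After $t_k$, continue the
two signals away from each other at full speed. As $t\to t_{k+1}$, their
distance grows by $2$ and remains at most $4+2\e$. This gives (\ref{diam}).

If $S(v)\ne\emptyset$, then $S(v+)\cup S(v-)=S(v)+[-1,1]$. This set contains
$S(v)$ and an open interval of length one on each side of $S(v)$. Hence
\begin{equation}
|S(v+)|+|S(v-)|\ge|S(v)|+2. \label{vol}
\end{equation}
(In particular, for any encoder, $\liminf|S(v)|\ge2$ along the path that always
takes the larger set. So no uniform bound on $e_k$ below $2$ is possible.)
Define the {\em deficit}
$$d(v)=\frac{2+2\e-|S(v)|}{2\e}\in[0,1+1/\e].$$
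If $d(v)<1+1/\e$, then $S(v)\ne\emptyset$. By (\ref{vol}),
\begin{equation}
d(v+)+d(v-)\le d(v)+1\qquad\mbox{if }S(v)\ne\emptyset. \label{def}
\end{equation}
Start from the empty word, for which $S=\{0\}$, and repeatedly take an
extension with the smaller deficit. By (\ref{def}), we reach a word $v_*$ with
$d(v_*)\le5$. Set
$$n=\lfloor\e2^{1/\e}/250\rfloor.$$
Since $\e\le0.01$, we have $n>10^{25}$ and $2n+1\le\e2^{1/\e}/100$.

{\em Step 2: two diverging branches.} We extend $v_*$ while keeping the
deficit at most $5$. If $d(v)\le5$, at least one extension of $v$ has
supremum $r(v)+1$; fix such an extension. If its deficit is at most $5$, we
take it. Otherwise we take the other extension $\tilde v$, and call this a
retreat. In a retreat, $d(\tilde v)<1$ by (\ref{def}), so $|S(\tilde v)|>2$.
Also $\inf S(\tilde v)\ge r(v)-3-2\e$ by (\ref{diam}). Hence
$r(\tilde v)\ge r(v)-1-2\e\ge r(v)-3/2$.

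The deficit grows by at most one per step, so the four steps after a retreat
are not retreats. The first $t$ steps therefore contain at most $(t+4)/5$
retreats, and they increase $r$ by at least $t-(5/2)(t+4)/5=t/2-2$.
Symmetrically, there is a branch along which $\inf S$ decreases by at least
$t/2-2$. Taking $t=nb$ and using (\ref{diam}), we obtain words $a^+,a^-$ of
length $nb$ such that the deficit is at most $5$ on the paths from $v_*$ to
$v_*a^+$ and $v_*a^-$, and
\begin{equation}
r(v_*a^+)-r(v_*a^-)\ge nb-7. \label{far}
\end{equation}

{\em Step 3: a common continuation.} Let $w$ be a word of length $nb+T$, to be
chosen. Put $H_0=v_*w$. For $1\le j\le n$, let $H_{\pm j}$ be obtained from
$v_*w$ by replacing the first $jb$ symbols of $w$ with the first $jb$ symbols
of $a^\pm$. For $-n\le j\le n$, let $H_j(t)$ be the prefix of $H_j$ that has
$t$ symbols after $v_*$. Put
$$\beta=2(1-\e),\qquad \Phi_t=\sum_{j=-n}^n\big(\beta^{d(H_j(t))}-1\big).$$
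We choose $w_1,w_2,\dots$ successively so that
\begin{equation}
\Phi_t\le31(2n+1)/\e,\qquad 0\le t\le nb+T. \label{Phi}
\end{equation}
This holds for $t=0$, since $\beta^5-1\le31$. Suppose that it holds for some
$t$. Since $(1-\e)^{1+1/\e}\ge1/4$, we have
$$\Phi_t\le0.31\cdot2^{1/\e}<\tfrac12\,2^{1/\e}-1\le\beta^{1+1/\e}-1.$$
Thus all the sets $S(H_j(t))$ are nonempty. Let $t<nb+T$. If $|j|b>t$, the
$j$th term of $\Phi_{t+1}$ is at most $31$ by Step 2, whatever $w_{t+1}$ is.
If $|j|b\le t$, then $H_j(t+1)$ is the extension of $H_j(t)$ by $w_{t+1}$.
Write $d=d(H_j(t))$, and note that
$$(\beta^{d_1}-1)+(\beta^{d_2}-1)\le\beta^{d_1+d_2}-1,\qquad d_1,d_2\ge0.$$
By (\ref{def}), the mean of the $j$th term of $\Phi_{t+1}$ over the two values
of $w_{t+1}$ is at most
$$\tfrac12(\beta^{d+1}-1)\le(1-\e)(\beta^d-1)+1.$$
So one of these values gives $\Phi_{t+1}\le(1-\e)\Phi_t+31(2n+1)$. This proves
(\ref{Phi}), and shows that $S(H_j(t))\neq\emptyset$ for all $j$ and all
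$t\le nb+T$.

{\em Step 4: the ends of the chain are close.} The words $H_j$ and $H_{j+1}$
differ only within $b$ consecutive positions, which are followed by at least
$T$ symbols. By (\ref{diam}),
$$r(H_{j+1})\le\inf S(H_j)+2+2\e\le r(H_j)-|S(H_j)|+2+2\e=r(H_j)+2\e\,d(H_j).$$
By (\ref{Phi}) and Jensen's inequality, the mean of the numbers $d(H_j)$ is at
most $\log_\beta(32/\e)$. The function $2\e\log_\beta(32/\e)$ increases for
$\e\in(0,0.01]$ and is less than $0.24$ at $\e=0.01$. Summing over $j$, we get
\begin{equation}
r(H_n)-r(H_{-n})\le0.24\,(2n+1)\le nb/2. \label{near}
\end{equation}

{\em Step 5: conclusion.} The words $H_n$ and $H_{-n}$ extend $v_*a^+$ and
$v_*a^-$ by the same $T$ symbols. A signal moves by at most $T$ in this time.
Hence
$$r(H_{-n})\le r(v_*a^-)+T,\qquad
r(H_n)\ge\inf S(v_*a^+)-T\ge r(v_*a^+)-3-T.$$
By (\ref{far}) and (\ref{near}), $T\ge nb/4-5$. This implies (i).

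For a delta modulator, $S(v+)$ and $S(v-)$ are the intersections of
$S(v)+[-1,1]$ with an upper and a lower half-line. By induction, all the sets
$S(v)$ are intervals. If $S(v+)\ne\emptyset$, then $r(v+)=r(v)+1$. If
$S(v-)\ne\emptyset$, then $\inf S(v-)=\inf S(v)-1$, that is,
$r(v-)=r(v)-1+2\e(d(v)-d(v-))$. In both cases,
$$|r(vh)-r(v)-h|\le2\e\,|d(vh)-d(v)|,\qquad h\in\{-1,1\}.$$
Along the last $T$ symbols of $H_{\pm n}$, the deficit starts from at most
$5$, remains nonnegative, and increases by at most one per step. Its total
variation is therefore at most $2T+5$. So each of the two differences
$r(H_{\pm n})-r(v_*a^\pm)$ is within $2\e(2T+5)$ of the sum of these $T$
symbols. By (\ref{far}) and (\ref{near}),
$$nb-7-4\e(2T+5)\le nb/2.$$
Hence $T\ge(nb/16-1)/\e$, which implies (ii). $\Box$

\subsection*{Proof of Lemma \ref{Lgame}}
Let $\ell$ be the least nonnegative integer with $2^{\ell-1}(\ell+2)\ge2^m$, and
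let $K=2^\ell$. Clearly $\ell\le m$, and $\ell\ge m/2$ since
$\ell+2\le2^{\ell+1}$. By minimality, $K<2^{m+2}/(\ell+1)\le2^{m+3}/m$.

Identify the labels with the words of length $\ell$, and let each label guess
its own symbols in the first $\ell$ steps. After these steps, one label has
level $\ell$, and $2^{\ell-j-1}$ labels have level $j$ for each $j<\ell$. Give
the weight $2^j$ to a label of level $j$, and call all labels active. Their
total weight is $2^{\ell-1}(\ell+2)\ge2^m$.

From here we use the splitting strategy of \cite{S}. Suppose that the active
labels have total weight at least $2^m$ and that none has level $m$. Their
weights are powers of two not exceeding $2^{m-1}$. Add them in decreasing
order. Each partial sum is a multiple of the next weight, so some partial sum
equals $2^{m-1}$. Thus the active labels split into two groups, each of weight
at least $2^{m-1}$. The first group guesses $1$ and the second guesses $-1$;
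all other guesses are set to $1$. Only the group that is right remains
active. Its levels increase by one, so its weight is again at least $2^m$.
After at most $m$ such steps, some label has level $m$. It remains to note
that $\ell+m\le2m$. $\Box$

\subsection*{Proof of Theorem \ref{Tup}}
We have $1+\e<\e m\le3$. Consider any sequence of $l$ probe steps that starts
from level $0$, with arbitrary symbols. The levels held just before the wrong
guesses add up to at most $l$. By (\ref{u}),
\begin{equation}
\sum|u_k|\le3\e l/2. \label{sumu}
\end{equation}
In particular, $|U|\le3\e m$. Since $|c(p,w)-p|\le W/2=N$, the corrections
(\ref{corr}) satisfy
$$|u_k|\le(1+3\e m)/(8m)\le\e/2.$$
The sum of the $u_k$ over a block is exactly $(c(p,w)-p)/N$. Their partial sums
from the start of a block are at most $3\e m\le9$ in absolute value, since in
the plain steps they move linearly from $U$ to $(c(p,w)-p)/N$. All these facts
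hold for the decoder as well.

\begin{lemma}\label{Ltrack}
Let $|x_k-x_{k-1}|\le1$. A plain step with $|u_k|\le\e/2$ preserves the
inequality $|x-z|\le1+\e$. A probe step preserves the inequality
$|x-z|\le1+\e-\e j$, where $j$ denotes the current level.
\end{lemma}
{\em Proof.} In a plain step, $h_k(x_k-z_{k-1})\in[0,2+\e]$ and
$h_k(z_k-z_{k-1})\in[1,1+\e]$. This gives the first claim.

In a probe step from level $j$, let $\zeta=\sigma(x_k-z_{k-1})$, so that
$|\zeta|\le2+\e-\e j$. If $h_k=\sigma$, then $\zeta\ge\e(j+1)$, and
$$\sigma(x_k-z_k)=\zeta-1-\e\in[\e j-1,\,1-\e j].$$
This is the bound for level $j+1$. If $h_k=-\sigma$, then $\zeta\le\e(j+1)$.
For $j<m-1$ this follows from (\ref{probe}), and for $j=m-1$ from
$\zeta\le2+2\e-\e m<\e m$. Hence
$$\sigma(x_k-z_k)=\zeta+1-\e j\in[-1-\e,\,1+\e].$$
This is the bound for level $0$. $\Box$

\begin{lemma}\label{Lsync}
Let the encoder and the decoder start an epoch from states $p$ and $p'$ with
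$|p-p'|<G/2$, and let $q$ symbols of the epoch be misread. Then, for an
arbitrary input signal, $|z-z'|\le5q$ at the end of the epoch, and
$|z-z'|\le|p-p'|+5q+18$ throughout the epoch.
\end{lemma}
{\em Proof.} Let $w$ and $w'$ be the words sent and received in the probe steps
of some block. By (\ref{probe}), the encoder's label does not reach level $m$
on $w$, so it differs from $g(w)$. This means that
$$p\notin[g(w)G,\,(g(w)+1)G)+W\mathbb{Z}.$$
Thus $p$ is at distance at least $G/2$ from every cut defined by $w$. It
follows that $p'$ lies in the same cell, and $c(p,w)=c(p',w)$. So the two sides
use the same midpoint if $w'=w$. If $w'\ne w$, both $c(p',w)$ and $c(p',w')$ are
within $N$ of $p'$, and the midpoints differ by at most $2N$.

Let $c_l$ and $c'_l$ be the midpoints used in the $l$th block. After $\nu$
blocks,
$$z-z'=\Big(1-\frac\nu N\Big)(p-p')+M\sum_k(h_k-h'_k)
+\frac1N\sum_{l=1}^\nu(c_l-c'_l),$$
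where $k$ runs over the steps made in the epoch. The last two terms together
are at most $2Mq+2q\le5q$ in absolute value. The first term vanishes for
$\nu=N$. Inside a block, the same formula holds with $\nu$ equal to the number
of completed blocks, up to two partial sums of corrections, each at most $9$ in
absolute value. $\Box$

\medskip
We can now prove the theorem. All thresholds are functions of the symbols
already sent, so the system is a delta modulator. For $G=12b$,
$$L=60\,bmK\le480\,b\,2^m\le1920\,b\,2^{1/\e}.$$
By Lemma \ref{Ltrack}, $|x_k-z_k|\le1+\e$ for all $k$. With (\ref{D}), this
gives
\begin{equation}
e_k\le2+\e+|z_k-z'_k|. \label{ek}
\end{equation}
By Lemma \ref{Lsync} and induction, every epoch starts with
$|p-p'|\le5b<G/2$. Hence $|z_k-z'_k|\le10b+18$ for all $k$, and (i) follows.

Under the assumption of (ii), either step $k$ belongs to the first epoch, or
the preceding epoch was received correctly. In both cases the current epoch
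starts with $p=p'$. Its symbols up to step $k$ are correct, so $z_k=z'_k$.
Now (ii) follows from (\ref{ek}). $\Box$

\subsection*{Proof of Theorem \ref{Tjump}}
Take $G=28b$ and $B=(2b+1)m$, and let $z_0=z'_0=0$. Time is divided into
{\em rounds}. Each round begins with a header of $2b+1$ slots of $m$ symbols.
Before a round, the encoder computes $\xi=(x-z)/B$ from the latest sample and
its state.
\begin{itemize}
\item If $|\xi|\le8$, the round is {\em regular}. Each slot consists of $m$
probe steps with $\sigma=1$, starting from level $0$. The header is followed by
$22Bm$ plain steps with $u_k=0$, and then by one epoch. The length of the round
is $L'=B+22Bm+140\,bmK=O(b\,2^{1/\e})$.
\item If $|\xi|>8$, the round is an {\em alarm}. The header consists of ones.
The encoder then sends an integer $I$ nearest to $\xi$, using a sign bit and
the Elias gamma code \cite{E75}. This is a prefix-free code of length at most
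$2\log_2|I|+2$. Each of its symbols is repeated $2b+1$ times. The state $z$ is
held fixed during the round and is increased by $BI$ at its end.
\end{itemize}
All constants in $O(\cdot)$ are absolute. The decoder first processes the
header as a regular one. It declares an alarm if at least $b+1$ received slots
consist of ones. In that case it restores the state it had before the round,
decodes $I$ by majority votes, and adds $BI$. Otherwise it follows the regular
round. The estimate is $y(t)=z'_k$ on $[t_k,t_{k+1})$, as before.

By (\ref{probe}), no slot sent in a regular header consists of ones. At most
$b$ symbols are misread in a header or in a group of repetitions. By
induction, the decoder always finds the type of the round, its length, and $I$
correctly.

{\em The mismatch of the states.} An alarm round does not change $z-z'$. In a
slot of a regular header, the corrections are nonnegative and depend only on
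the symbols of this slot. By (\ref{sumu}), their sum is at most $9/2$. Hence
each symbol misread before the epoch of a regular round contributes at most
$2M+9/2<8$ to $|z-z'|$. If $|z-z'|\le5b$ at the start of the round, then its
epoch starts with $|p-p'|\le13b<G/2$. By Lemma \ref{Lsync} and induction,
$|z-z'|\le5b$ at the start of every round, and $|z-z'|\le18b+18$ during regular
rounds. Moreover, $z=z'$ after a correctly received regular round.

{\em Catching the signal.} Let $\xi$ and $\tilde\xi$ correspond to two
successive rounds. In a regular round, $z$ moves by at most $2$ per step, so
$|\tilde\xi|\le8+(3L'+J)/B$. An alarm round lasts at most
$(2b+1)(m+2\log_2|I|+2)$ steps. Since $m\ge3$ and $|\xi|>8$, it gives
\begin{equation}
|\tilde\xi|\le\frac12+1+\frac{2\log_2(|\xi|+1/2)+2}{3}+\frac JB
\le|\xi|^{3/4}+\frac JB\le0.6\,|\xi|+\frac JB. \label{xi}
\end{equation}
By induction, all rounds have $|\xi|\le\Xi$, where $\Xi=8+3(L'+J)/B$ and
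$\log_2\Xi=O(m+\log_2(2+J))$. Put $R=b\,(2^{1/\e}+\log_2(2+J))$. Then every
round, including the one in progress at time $s$, lasts $O(R)$ steps.

For the rounds that start at or after time $s$, the term $J/B$ in (\ref{xi})
is absent. So $\log_2|\xi|$ decreases geometrically along consecutive alarms.
There are $O(\log\log\Xi)$ alarms before the first regular round that starts
at or after $s$, and their total length is
$$O\big(b\,(m\log\log\Xi+\log\Xi)\big)=O\big(b\,(m^2+\log\Xi)\big)=O(R).$$
After the header of this regular round, $|x-z|\le8B+3B=11B$. In a plain step
with $u_k=0$ and $|x_k-x_{k-1}|\le1$,
$$|x_k-z_k|\le\max\big(M,\ |x_{k-1}-z_{k-1}|-\e/2\big).$$
Since $\e m>1$, the next $22Bm$ steps give $|x-z|\le1+\e$. By Lemma
\ref{Ltrack}, this inequality persists and all later rounds are regular. Thus
(\ref{ek}) holds in all later rounds, the first of which starts by time
$s+O(R)$. The bounds for the mismatch now give both conclusions, as in the
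proof of Theorem \ref{Tup}. If $x\in\X$, then all rounds are regular and
(\ref{ek}) holds from the start. $\Box$

\end{document}
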